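\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\renewcommand{\theassumption}{A\arabic{assumption}}
\renewcommand{\thecondition}{C\arabic{condition}}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
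\newcommand{\tW}{\tilde W}
\newcommand{\tS}{\tilde S}
\newcommand{\mC}{\textsf{C}}
\newcommand{\mD}{\textsf{D}}
\newcommand{\mH}{\textsf{H}}
\newcommand{\mW}{\textsf{W}}

\title{\textsc{A Short Proof of Convergence\\ for Improved Trial and Error Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trial and error learning lets agents who see only their own payoffs settle on efficient equilibria.
Taupin, Leturc and Le Martret \cite{TLL} proved convergence theorems for two variants of it, ITEL for deterministic games and RITEL for random games.
We give one short proof of both theorems.
It uses neither spanning trees nor Cram\'er's theorem, and it does not classify the recurrence classes of the process.
The main step is a bound on the stationary flow into the set of states whose benchmarks lie below a given vector, obtained by induction on the number of constrained agents.
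The argument allows the noise to be arbitrarily correlated between agents.
\end{abstract}

\section{Introduction}

Suppose that several agents play a game repeatedly, and that each of them sees only its own action and its own payoff.
Young \cite{Young09} showed that a simple rule based on four moods leads such agents to play a pure Nash equilibrium most of the time, when one exists and the game is interdependent.
Pradelski and Young \cite{PY} refined the rule so that it selects the equilibria of highest welfare.
Taupin, Leturc and Le Martret \cite{TLL} then introduced Improved Trial and Error Learning (ITEL), in which an agent with the highest possible utility stops exploring, and a robust version (RITEL) for noisy payoffs.
Their main results are the convergence theorems for these two algorithms \cite[Theorems 3.7 and 4.22]{TLL}.
As in \cite{PY}, the proofs compute minimal spanning trees in a resistance graph, following \cite{Young93}.
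We prove both theorems directly from the stationarity equation.

\subsection{Problem Setup}

The set of agents is $I$, with $n=|I|\ge2$, and each agent has finitely many actions.
When the action profile $\ba=(a_i)_{i\in I}$ is played, agent $i$ receives a utility $U_i(\ba)\in[0,1]$, possibly random, with mean $M_i(\ba)$.
Utilities are drawn afresh at each round.
Within a round, their joint law is arbitrary.
A \emph{deviation} of $i$ from $\ba$ is a profile $\ba'$ that differs from $\ba$ exactly in coordinate $i$.

\begin{definition}[Equilibria and Optimal Profiles]
Let $\rho\ge0$. A profile $\ba$ is a \emph{$\rho$-equilibrium} if $M_i(\ba')\le M_i(\ba)+\rho$ for every agent $i$ and every deviation $\ba'$ of $i$.
It is \emph{$\rho$-optimal} if $M_i(\ba)\ge1-\rho$ for every $i$.
The prefix is dropped when $\rho=0$.
\end{definition}

Each algorithm defines a Markov chain $(X_k)_{k\ge0}$ on a finite set $\cX$, whose transition matrix $P=P^\eps$ depends on a perturbation factor $\eps\in(0,1)$.

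\begin{definition}[Stochastically Stable States]
The set $\cS$ of \emph{stochastically stable states} (SSS) is the smallest subset of $\cX$ for which $\lim_{\eps\to0}\liminf_{k\to\infty}\PP(X_k\in\cS)=1$, whatever the initial distribution.
\end{definition}

\subsection{Paper Outline and Contributions}

Section~\ref{sec:framework} describes a single process with a tolerance $\delta\ge0$, and states Proposition~\ref{prop:main}, which compares stationary masses with the mass of the state where every agent is discontent.
Section~\ref{sec:itel} deduces the ITEL theorem by taking $\delta=0$, and Section~\ref{sec:ritel} deduces the RITEL theorem by taking $\delta>0$.
The proposition is proven in Appendix~\ref{sec:proof}.
Beyond basic facts on finite Markov chains, we use only Hoeffding's inequality, the law of large numbers and the central limit theorem.

The closest earlier proof, and the only one we know for these two theorems, is that of \cite{TLL}.
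For each algorithm it finds the recurrence classes of the unperturbed process, determines where the cheapest exits from each class lead, rules out cycles of such exits, and builds minimal trees.
For RITEL it also needs an exponent for every transition probability, obtained from Cram\'er's theorem, and an extension of the theorem of \cite{Young93} to a weaker notion of regularity.
Trees are also the tool in analyses of related dynamics, such as \cite{RSL,SM}.

Our contribution is the flow bound of Lemma~\ref{lem:flow}, which makes these steps unnecessary.
It concerns the set of states in which every benchmark is at most its value in a given state $x$.
Started from $x$, the process leaves this set as soon as one agent raises its benchmark or becomes discontent.
To bound the mass of $x$ from above, it is therefore enough to exhibit one way for this to happen.
We never need to know where the process goes next, or whether noise offers a cheaper exit.

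Several ingredients are borrowed.
The spread of discontent (Lemma~\ref{lem:spread}) and the escape from an equilibrium by two explorations go back to \cite{Young09,PY}, and we adapt the versions in \cite{TLL}.
The fact that a benchmark can decrease only by way of discontent is used in \cite{TLL}, following \cite{PY}, to bound resistances of paths.
The balance of flows across a cut is classical \cite{Kelly}.
Comparing the difficulty of entering and of leaving a state, in place of computing trees, is the idea of Ellison \cite{Ellison}, and Lemma~\ref{lem:markov}(ii) is a crude form of the escape probability identity in \cite[Proposition 2.1]{BLR}.

\section{Theoretical Framework}
\label{sec:framework}

This section collects two facts on Markov chains, defines the process, and states the estimates from which both theorems follow.

\subsection{Stationary Flows}

We do not assume that $P$ is irreducible or aperiodic.
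From any initial distribution, the law of $X_k$ converges along each residue class modulo $d=|\cX|!$, and the average of the $d$ limits is a stationary distribution $\pi$.
Thus $\pi(x)\le\limsup_k\PP(X_k=x)\le d\,\pi(x)$.
It follows that $x\notin\cS$ if $\pi(x)\to0$ as $\eps\to0$, and that $x\in\cS$ if $\pi(x)$ stays bounded away from $0$, in both cases uniformly over stationary distributions.

Given a stationary distribution $\pi$, the \emph{flow} into a set $\cB\subset\cX$ is
\[Q(\cB)=\sum_{y\notin\cB}\pi(y)P(y,\cB).\]

\begin{lemma}
\label{lem:markov}
\hfill
\begin{enumerate}[(i)]
\item For $k\ge1$, $\ \sum_{x\in\cB}\pi(x)\,\PP_x(\text{the chain leaves $\cB$ within $k$ steps})\le k\,Q(\cB)$.
\item If $y\ne x$ and $P(x,y)=0$, then $\pi(y)P(y,x)\le\pi(x)\,\PP_x(X_1\ne x,\ X_2\ne x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i).} In the stationary chain $\PP(X_t\in\cB)$ does not depend on $t$. Each step therefore leaves $\cB$ with the same probability $Q(\cB)$ as it enters it. Take a union bound over $k$ steps.

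\medskip\noindent\textbf{(ii).} In $\pi(x)=\sum_z\pi(z)P(z,x)$, use $\pi(z)\ge\pi(x)P(x,z)$ for $z\ne x,y$ to get
\[\pi(x)\ge\pi(y)P(y,x)+\pi(x)\Big(P(x,x)+\sum_{z\ne x,y}P(x,z)P(z,x)\Big).\]
Since $P(x,y)=0$, the bracket is the probability of returning to $x$ within two steps.
\end{proof}

\subsection{Trial and Error Learning with a Tolerance}
\label{sec:process}

The process depends on a tolerance $\delta\ge0$, a finite set $L\subset[0,1]$ of \emph{levels}, and a rounding map $u\mapsto[u]$.
\begin{itemize}
\item If $\delta=0$, then $L$ contains all the values $M_i(\ba)$, and $[u]=u$.
\item If $\delta>0$, then $1/\delta$ is an integer, $L=\{0,\delta,2\delta,\dots,1\}$, and $[u]=\delta\lfloor u/\delta\rfloor$.
\end{itemize}
We call $N_i(\ba)=[M_i(\ba)]$ the \emph{mean level} of $i$ in $\ba$. In both cases,
\begin{equation}
\label{eq:round}
M'>M\ \text{ and }\ M'\ge M+3\delta\quad\Longrightarrow\quad[M']>[M]+2\delta.
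\end{equation}

An agent is content (\mC), hopeful (\mH), watchful (\mW) or discontent (\mD).
Unless it is discontent, it stores a \emph{benchmark}, made of an action and a level $\ell\in L$.
A state lists the moods and benchmarks of all agents.
We write $D$ for the state where every agent is discontent, and $\cZ$ for the set of states where at least one is.
The \emph{profile} of a state outside $\cZ$ is its vector of benchmark actions.
One step goes as follows, the agents making their random choices independently.
\begin{enumerate}
\item A discontent agent plays a uniformly random action. A content agent with $\ell<1$ \emph{explores} with probability $\eps$, playing uniformly among its non-benchmark actions. All other agents play their benchmark actions.
\item Given the played profile $\ba$, each agent $i$ obtains an estimate $u_i\in[0,1]$ of $M_i(\ba)$ and \emph{observes} the level $v_i=[u_i]$. The law of $(u_i)_{i\in I}$ depends only on $\ba$ and $\eps$. When $\delta=0$, $u_i=M_i(\ba)$.
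\item Each agent applies Table~\ref{tab:update}. To \emph{accept} is to become content, with the action just played and the level just observed as benchmark.
\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{||l||c|c|c||}
\hline
\textbf{Mood} & $v<\ell-\delta$ & $|v-\ell|\le\delta$ & $v>\ell+\delta$\\
\hline\hline
\mC, exploring & \mC & \mC & accept with probability $\eps^{G(\ell,v)}$, else \mC\\
\hline
\mC, not exploring & \mW & \mC & \mH\\
\hline
\mH & \mW & \mC & accept\\
\hline
\mW & \mD & \mC & \mH\\
\hline
\mD & \multicolumn{3}{c||}{accept with probability $\min(\eps^{F(v)},c_F)$, else \mD}\\
\hline
\end{tabular}
\caption{Update policy on observing $v$. An entry \mC, \mH{} or \mW{} sets the mood and keeps the benchmark.}
\label{tab:update}
\end{table}

Here $c_F\in(0,1)$ is a constant, $F$ is non-increasing, and $G(\ell,v)$ is non-decreasing in $\ell$ and non-increasing in $v$.
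The next two hypotheses are those of \cite{TLL}.
The first is called interdependence there when $\delta=0$, and $3\delta$-interdependence when $\delta>0$.

\begin{assumption}[Interdependence]
\label{A1}
For every profile $\ba$ and every $\emptyset\ne J\subsetneq I$, there are an agent $i\notin J$ and a profile $\ba'$ equal to $\ba$ outside $J$ such that $|M_i(\ba')-M_i(\ba)|$ is nonzero and at least $3\delta$.
\end{assumption}

\begin{condition}[Bounds on $F$ and $G$]
\label{C1}
For some constants with $F_0+G_0\le1$, we have $0\le F(v)\le F_0/n$ for all $v$, and $0\le G(\ell,v)<G_0$ for all $\ell<v$.
\end{condition}

The last condition lists all that we use about the estimates. It will be verified for both algorithms.
Call $u_i$ \emph{accurate} if $u_i=M_i(\ba)$ or $|u_i-M_i(\ba)|<\delta$, where $\ba$ is the played profile.

\begin{condition}[Observations]
\label{C2}
There are $c>0$ and $\eps_0\in(0,1)$ such that, for $\eps\le\eps_0$ and any played profile $\ba$:
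\begin{enumerate}[(a)]
\item $\PP\big(v_i=N_i(\ba)\big)\ge c$ for each $i$;
\item $\PP\big(M_i(\ba)-\delta\le v_i\le M_i(\ba)\text{ for all }i\big)\ge c$;
\item $\PP(u_i\text{ is not accurate})\le2\eps$ for each $i$.
\end{enumerate}
\end{condition}

\subsection{Stationary Estimates}

The estimates involve the following quantities from \cite{TLL}.

\begin{definition}[Virtual Welfare and Stability]
\label{def:WS}
For a profile $\ba$, write $\mu_i=M_i(\ba)$ and set
\begin{align*}
\tW_\pm(\ba)&=1-\textstyle\sum_iF(\mu_i\pm\delta),\\
\tS_+(\ba)&=1-\min\big\{G(\mu_i-\delta,\,M_i(\ba')+\delta):\ M_i(\ba')>\mu_i\big\},\\
\tS_-(\ba)&=1-\min\big\{G(\mu_i+\delta,\,M_i(\ba')-\delta):\ M_i(\ba')>\mu_i+3\delta\big\}.
\end{align*}
The minima range over agents $i$ and deviations $\ba'$ of $i$, and an empty minimum equals $1$.
Arguments of $F$ and $G$ are clipped to $[0,1]$.
We also set
\[V_+=\tW_+-\tS_-,\qquad V_-=\tW_--\tS_+,\qquad V^\star=\max_{\ba}V_-(\ba).\]
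\end{definition}

Thus $\tS_+$ vanishes at equilibria and $\tS_-$ vanishes at $3\delta$-equilibria.
Condition~\ref{C1} gives $0<G_0\le\tW_\pm\le1$ and $0\le\tS_\pm\le1$, with $\tS_->1-G_0$ outside $3\delta$-equilibria.
Hence $V^\star>-1$, and
\begin{equation}
\label{eq:gap}
V_-(\ba)\ge G_0\ \text{ if $\ba$ is an equilibrium},\qquad
V_+(\ba)<G_0\ \text{ if $\ba$ is not a $3\delta$-equilibrium}.
\end{equation}

\begin{definition}[Consistent States]
A state is \emph{consistent} if it lies outside $\cZ$ and its profile $\ba$ and levels $\bl$ satisfy $|N_i(\ba)-\ell_i|\le\delta$ for all $i$.
We denote by $\cK(\ba)$ the set of states with profile $\ba$ in which every agent $i$ is content and $M_i(\ba)-\delta\le\ell_i\le M_i(\ba)$.
\end{definition}

From now on $\eps\le\eps_0$, and $\pi$ is any stationary distribution of $P^\eps$.
We write $A\lesssim B$ when $A\le CB$ for a constant $C$ that depends on neither $\eps$ nor $\pi$.

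\begin{proposition}
\label{prop:main}
Under Assumption~\ref{A1} and Conditions~\ref{C1} and~\ref{C2}, the following holds.
\begin{enumerate}[(i)]
\item If $x$ is not consistent, then $\pi(x)\lesssim\pi(D)$.
\item If $x$ is consistent and its profile $\ba$ is not $\delta$-optimal, then $\pi(x)\lesssim\pi(D)\,\eps^{-1-V_+(\ba)}$.
\item For every profile $\ba$, $\ \pi(\cK(\ba))\gtrsim\pi(D)\,\eps^{-1-V_-(\ba)}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{sec:proof}. We record its consequence for the SSS.

\begin{corollary}
\label{cor:sss}
Under the same hypotheses, the total mass of the states that are not consistent tends to $0$.
Every SSS is consistent, and its profile $\ba$ is $\delta$-optimal or satisfies $V_+(\ba)\ge V^\star$.
\end{corollary}

\begin{proof}
Masses are at most $1$, so (iii) gives $\pi(D)\lesssim\eps^{1+V^\star}\to0$.
By (i), this settles the states that are not consistent.
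For a state as in (ii), it gives $\pi(x)\lesssim\eps^{V^\star-V_+(\ba)}$, which tends to $0$ if $V_+(\ba)<V^\star$.
\end{proof}

\section{Deterministic Games -- ITEL}
\label{sec:itel}

\subsection{Definition of ITEL}

For a game with deterministic utilities, ITEL is the process of Section~\ref{sec:process} with $\delta=0$.
Condition~\ref{C2} holds with $c=1$ and any $\eps_0<1$.
The signs in Definition~\ref{def:WS} play no role, so we write $\tW$, $\tS$ and $V=\tW-\tS$.
The set $\cK(\ba)$ consists of one state $x_{\ba}$, in which each agent $i$ is content with benchmark $(a_i,U_i(\ba))$.
The states $x_{\ba}$ are called \emph{aligned}.
Such a state inherits from $\ba$ the values of $\tW$ and $\tS$, and is called an \emph{equilibrium state} or an \emph{optimal state} if $\ba$ has the corresponding property.

\subsection{Theoretical Analysis of ITEL}

\begin{theorem}[ITEL convergence, {\cite[Theorem 3.7]{TLL}}]
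\label{thm:itel}
Under Assumption~\ref{A1} and Condition~\ref{C1}:
\begin{enumerate}[(i)]
\item If an optimal state exists, then for every $\eps\in(0,1)$ the process is almost surely absorbed in one.
\item If equilibrium states exist but none is optimal, $\cS$ is exactly the set of maximizers of $\tW$ among equilibrium states.
\item If no equilibrium state exists, $\cS$ is exactly the set of maximizers of $\tW-\tS$ among aligned states.
\end{enumerate}
\end{theorem}

\begin{proof}
From a consistent state with profile $\ba$, the next state is $x_{\ba}$ unless some agent explores.
If $\ba$ is optimal, all levels equal $1$ and nobody explores.
In particular, optimal states are absorbing.

\medskip\noindent\textbf{(i).}
Take $\eps_0=\eps$.
An optimal state can be reached from $D$ in one step, so $D$ is transient and $\pi(D)=0$ for every stationary $\pi$.
Each recurrent state has positive mass under some stationary distribution, so by Proposition~\ref{prop:main}(i) and (ii) it is consistent with an optimal profile.
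The process almost surely reaches a recurrent state, and one step later it is in an optimal state.

\medskip\noindent\textbf{(ii) and (iii).}
By stationarity and the first sentence of the proof, the mass of the non-aligned states is at most $n\eps$ plus the mass of the states that are not consistent.
It therefore tends to $0$.
With Corollary~\ref{cor:sss}, this gives $\cS\subset\{x_{\ba}:V(\ba)=V^\star\}$.
Conversely, if $V(\ba^\star)=V^\star$, then for small $\eps$ Proposition~\ref{prop:main}(ii) and (iii) give
\[1\lesssim\sum_{\ba}\pi(x_{\ba})\lesssim\pi(D)\,\eps^{-1-V^\star}\lesssim\pi(x_{\ba^\star}).\]
Hence $\cS=\{x_{\ba}:V(\ba)=V^\star\}$, which proves (iii).
If equilibria exist, then by \eqref{eq:gap} only equilibria can maximize $V$. As $V=\tW$ on equilibria, (ii) follows.
\end{proof}

\section{Random Games -- RITEL}
\label{sec:ritel}

\subsection{Definition of RITEL}

RITEL is the process of Section~\ref{sec:process} with $\delta>0$ and the following estimates.
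A step lasts $\tau=\lceil\tau_0\log(1/\eps)\rceil$ rounds, during which the profile is held fixed, and $u_i$ is the average of the $\tau$ utilities received by $i$.
Our levels are the left endpoints of the utility bins of \cite{TLL}, which is where that paper evaluates $F$ and $G$.
Its noise control condition is $2\tau_0\delta^2\ge1$.

\begin{lemma}
\label{lem:noise}
If $2\tau_0\delta^2\ge1$, then RITEL satisfies Condition~\ref{C2}.
\end{lemma}

\begin{proof}
Write $\mu_i=M_i(\ba)$. As $\eps\to0$ we have $\tau\to\infty$, so $u_i\to\mu_i$ in probability.

\medskip\noindent\textbf{(a).}
If $U_i(\ba)$ is almost surely constant or $\mu_i\notin L$, the probability tends to $1$.
Otherwise the event is $\{\mu_i\le u_i<\mu_i+\delta\}$, and its probability tends to $1/2$ by the central limit theorem.

\medskip\noindent\textbf{(b).}
Every $u$ close enough to $\mu_i$ satisfies $\mu_i-\delta\le[u]\le\mu_i$. By a union bound over the agents, the probability tends to $1$.

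\medskip\noindent\textbf{(c).}
Hoeffding's inequality \cite{Hoeffding} for an average of $\tau$ independent variables in $[0,1]$ gives
$\PP(|u_i-\mu_i|\ge\delta)\le2e^{-2\tau\delta^2}\le2\eps$.
\end{proof}

\subsection{Theoretical Analysis of RITEL}

\begin{theorem}[RITEL convergence, {\cite[Theorem 4.22]{TLL}}]
\label{thm:ritel}
Suppose that Assumption~\ref{A1} and Condition~\ref{C1} hold and that $2\tau_0\delta^2\ge1$.
Then an SSS has no discontent agent, and its profile $\ba$ has the following property.
\begin{enumerate}[(i)]
\item If the game has an equilibrium, then either $\ba$ is $\delta$-optimal, or $\ba$ is a $3\delta$-equilibrium and $\tW_+(\ba)\ge\tW_-(\ba^\star)$ for every equilibrium $\ba^\star$.
\item Otherwise, either $\ba$ is a $3\delta$-equilibrium, or $\tW_+(\ba)-\tS_-(\ba)\ge\tW_-(\ba^\star)-\tS_+(\ba^\star)$ for every profile $\ba^\star$.
\end{enumerate}
\end{theorem}

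\begin{proof}
Corollary~\ref{cor:sss} applies by Lemma~\ref{lem:noise}, so an SSS is consistent.
If $\ba$ is $\delta$-optimal, it is also a $3\delta$-equilibrium and both statements hold.
If not, $V_+(\ba)\ge V_-(\ba^\star)$ for every $\ba^\star$, which is the inequality in (ii).
When $\ba^\star$ is an equilibrium, \eqref{eq:gap} then forces $\ba$ to be a $3\delta$-equilibrium.
In that case $\tS_-(\ba)=\tS_+(\ba^\star)=0$, and we obtain the inequality in (i).
\end{proof}

The statement in \cite{TLL} is the case where $\ba^\star$ maximizes $\tW$ among equilibria in (i), and $\tW-\tS$ among all profiles in (ii).
Our clipping convention loses nothing.
Any other monotone extension of $F$ and $G$ beyond $[0,1]$ can only increase the left sides of the two inequalities and decrease their right sides.

\section{Conclusion}

The convergence theorems for ITEL and RITEL both follow from one comparison with the mass of the all-discontent state.
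The upper and lower bounds have the same exponent when $\delta=0$, which identifies the SSS exactly.
When $\delta>0$, the gap between the two exponents accounts for the margins in the RITEL theorem.
Noise enters only through the three inequalities of Condition~\ref{C2}, so the empirical mean may be replaced by any estimator that satisfies them.

\appendix

\section{Proof of the Stationary Estimates}
\label{sec:proof}

This appendix proves Proposition~\ref{prop:main}.
We give discontent agents the level $\infty$ and set $F(\infty)=0$, so that becoming discontent counts as a rise in level.
The level of agent $i$ in state $x$ is denoted $\ell_i(x)$.
Two properties can be read from Table~\ref{tab:update}.

\paragraph{Monotonicity}
A finite level never decreases in one step, and a benchmark action changes only when the level does.
Whatever it observes, a discontent agent moves to a level at most $b\in L$ with probability at most $\eps^{F(b)}$, because $F$ is non-increasing.

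\paragraph{Repeated observation}
Suppose that an agent with finite level $\ell$ does not explore and observes the same $v$ in two consecutive steps.
If $v<\ell-\delta$, it becomes discontent in one of these steps.
If $v>\ell+\delta$, it ends with level $v$.
Otherwise it keeps the level $\ell$.

\medskip
We shall bound probabilities from below by prescribing a few steps.
Given the past, each of the following events has probability $\gtrsim1$:
an agent with finite level plays its benchmark action;
a discontent agent plays a prescribed action;
one prescribed agent observes its mean level (Condition~\ref{C2}(a));
a discontent agent stays discontent.
A prescribed exploration by a content agent of level below $1$ has probability $\gtrsim\eps$.
These bounds multiply, since the agents' choices are independent and we prescribe only one observation per step.

\subsection{Flow into Sets of Low Benchmarks}

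We first check that discontent spreads to all agents with a probability that does not vanish.

\begin{lemma}
\label{lem:spread}
For every $x\in\cZ$, $\ \PP_x(X_{4n}=D)\gtrsim1$.
\end{lemma}

\begin{proof}
Since $P(D,D)\ge(1-c_F)^n$, it suffices to show that a nonempty set $J\ne I$ of discontent agents grows strictly in four steps with probability $\gtrsim1$.
By Assumption~\ref{A1} and \eqref{eq:round}, there are an agent $i\notin J$ and two profiles $\ba^+,\ba^-$, both equal to the benchmark actions outside $J$, with $N_i(\ba^+)>N_i(\ba^-)+2\delta$.

Prescribe that $\ba^+,\ba^+,\ba^-,\ba^-$ are played, that $i$ observes its mean level each time, and that every agent who is or becomes discontent stays so.
This requires no exploration, so it has probability $\gtrsim1$.
After two steps, $i$ is discontent or has a finite level at least $N_i(\ba^+)-\delta>N_i(\ba^-)+\delta$.
After four steps it is therefore discontent.
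\end{proof}

For $\bb\in(L\cup\{\infty\})^I$, define
\[\cB(\bb)=\{x\in\cX:\ \ell_i(x)\le b_i\text{ for all }i\},\qquad\Phi(\bb)=\sum_iF(b_i).\]

\begin{lemma}
\label{lem:flow}
For every $\bb$, both $Q(\cB(\bb))$ and $\pi(\cB(\bb)\cap\cZ)$ are $\lesssim\pi(D)\,\eps^{\Phi(\bb)}$.
\end{lemma}

\begin{proof}
We use induction on the number of finite coordinates of $\bb$.
If there are none, then $\cB(\bb)=\cX$, the flow is zero, and Lemma~\ref{lem:spread} gives
$\pi(D)\ge\sum_{x\in\cZ}\pi(x)\PP_x(X_{4n}=D)\gtrsim\pi(\cZ)$.

Now let $\bb$ have a finite coordinate. For a nonempty set $T$ of such coordinates, let $\bb^T$ be $\bb$ with those coordinates replaced by $\infty$.
Consider a state $y\notin\cB(\bb)$ with $P(y,\cB(\bb))>0$, and take $T=\{i:\ell_i(y)>b_i\}$.
By monotonicity, all agents of $T$ are discontent in $y$, and
\[P(y,\cB(\bb))\le\prod_{i\in T}\eps^{F(b_i)}=\eps^{\Phi(\bb)-\Phi(\bb^T)}.\]
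Since $y\in\cB(\bb^T)\cap\cZ$, the induction hypothesis yields
\[Q(\cB(\bb))\le\sum_T\pi\big(\cB(\bb^T)\cap\cZ\big)\,\eps^{\Phi(\bb)-\Phi(\bb^T)}\lesssim\pi(D)\,\eps^{\Phi(\bb)}.\]
Finally $D\notin\cB(\bb)$, so Lemma~\ref{lem:spread} and Lemma~\ref{lem:markov}(i) give $\pi(\cB(\bb)\cap\cZ)\lesssim Q(\cB(\bb))$.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:main}(i) and (ii)]
Lemma~\ref{lem:flow} gives $\pi(\cZ)\lesssim\pi(D)$, which proves (i) for states in $\cZ$.
Let $x\notin\cZ$ have profile $\ba$ and levels $\bl$, and let $p$ be the probability that, starting from $x$, some level rises within three steps.
The first rise takes the chain out of $\cB(\bl)$, so Lemmas~\ref{lem:markov}(i) and~\ref{lem:flow} give
\begin{equation}
\label{eq:upper}
\pi(x)\,p\lesssim\pi(D)\,\eps^{\Phi(\bl)}.
\end{equation}
It remains to bound $p$ from below. The prescriptions that follow apply only until the first rise. Up to that moment, all benchmarks are those of $x$.

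\medskip\noindent\textbf{(i).}
Some agent $i$ has $|N_i(\ba)-\ell_i|>\delta$.
If $\ba$ is played twice and $i$ observes $N_i(\ba)$ both times, its level rises.
Hence $p\gtrsim1$, and we conclude since $\Phi\ge0$.

\medskip\noindent\textbf{(ii).}
Consistency gives $\ell_i\le M_i(\ba)+\delta$ for all $i$, so $\Phi(\bl)\ge1-\tW_+(\ba)$.
By \eqref{eq:upper}, it suffices to prove that $p\gtrsim\eps^{2-\tS_-(\ba)}$.
In each of the two cases below we choose an agent $j$ and a deviation $\ba'$ of $j$.
In the first step, $\ba$ is played and $j$ observes $N_j(\ba)$, which makes $j$ content.
\begin{itemize}
\item Suppose that $\ba$ is not a $3\delta$-equilibrium, and let $j$ and $\ba'$ attain the minimum defining $\tS_-(\ba)$.
By \eqref{eq:round}, $N_j(\ba')>N_j(\ba)+2\delta\ge\ell_j+\delta$. In particular $\ell_j<1$.
In the second step, let $j$ alone explore so that $\ba'$ is played, observe $N_j(\ba')$, and accept.
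Its level rises, so
\[p\gtrsim\eps^{1+G(\ell_j,\,N_j(\ba'))}\ge\eps^{1+G(M_j(\ba)+\delta,\,M_j(\ba')-\delta)}=\eps^{2-\tS_-(\ba)}.\]
\item Suppose that $\ba$ is a $3\delta$-equilibrium, so that $\tS_-(\ba)=0$.
As $\ba$ is not $\delta$-optimal, some $j$ has $\ell_j\le M_j(\ba)+\delta<1$.
Assumption~\ref{A1} with $J=\{j\}$ and \eqref{eq:round} provide a deviation $\ba'$ of $j$ and an agent $i\ne j$ with $|N_i(\ba')-N_i(\ba)|>2\delta$, hence $|N_i(\ba')-\ell_i|>\delta$.
In the second and third steps, let $j$ alone explore so that $\ba'$ is played, and let $i$ observe $N_i(\ba')$.
This is possible because an explorer remains content.
The level of $i$ rises, so $p\gtrsim\eps^2$.\qedhere
\end{itemize}
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:main}(iii)]
Write $\mu_i=M_i(\ba)$.
From $D$, with probability $\gtrsim1$ the profile $\ba$ is played and the event in Condition~\ref{C2}(b) occurs.
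Each agent then accepts with probability at least $c_F\,\eps^{F(\mu_i-\delta)}$. Therefore
\begin{equation}
\label{eq:enter}
P(D,\cK(\ba))\gtrsim\eps^{1-\tW_-(\ba)}.
\end{equation}
We claim that every $x\in\cK(\ba)$ satisfies
\begin{equation}
\label{eq:stay}
\PP_x(X_1\ne x,\ X_2\ne x)\lesssim\eps^{2-\tS_+(\ba)}.
\end{equation}
A content agent cannot become discontent in one step, so Lemma~\ref{lem:markov}(ii) applies with $y=D$.
Summing it over $x\in\cK(\ba)$ and using \eqref{eq:enter} and \eqref{eq:stay} gives $\pi(D)\,\eps^{1-\tW_-(\ba)}\lesssim\pi(\cK(\ba))\,\eps^{2-\tS_+(\ba)}$, which is (iii).

To prove the claim, let $\bl$ be the levels of $x$, so that $\ell_i\le\mu_i\le\ell_i+\delta$.
If $u_i$ is an accurate estimate of a mean $M$, then $v_i\le M+\delta$ and
\begin{equation}
\label{eq:accurate}
M\le\mu_i\ \Longrightarrow\ v_i\le\ell_i+\delta,\qquad\qquad M\ge\mu_i\ \Longrightarrow\ v_i\ge\ell_i-\delta.
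\end{equation}
For $\delta=0$ this is immediate.
For $\delta>0$ the two hypotheses give $u_i<\ell_i+2\delta$ and $u_i>\ell_i-\delta$ respectively, and $\ell_i$ is a multiple of $\delta$.
We now split the event in \eqref{eq:stay} according to the first step.
\begin{itemize}
\item \emph{No explorer accepts.}
Then $X_1$ has no discontent agent and has the same benchmarks as $x$.
From any such state, including $x$, a step with no exploration and only accurate estimates leads to $x$, by \eqref{eq:accurate}.
By Condition~\ref{C2}(c), a step fails to be of this kind with probability at most $3n\eps$.
Both steps must fail, so this case contributes at most $(3n\eps)^2$.
\item \emph{Some explorer accepts.}
The probability of an exploration together with a second exploration or an inaccurate estimate is $\lesssim\eps^2$.
Otherwise a single agent $i$ explores, the played profile $\ba'$ is a deviation of $i$, and $u_i$ is accurate.
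Acceptance requires $v_i>\ell_i+\delta$, hence $M_i(\ba')>\mu_i$ by \eqref{eq:accurate}.
It then has probability
\[\eps^{G(\ell_i,v_i)}\le\eps^{G(\mu_i-\delta,\,M_i(\ba')+\delta)}\le\eps^{1-\tS_+(\ba)}.\]
The exploration itself has probability at most $n\eps$, so this case contributes $\lesssim\eps^2+\eps^{2-\tS_+(\ba)}$.
\end{itemize}
Since $\tS_+(\ba)\ge0$, the two cases together give \eqref{eq:stay}.
\end{proof}

\end{document}
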